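# A Short Proof of the Average Number of Frequent Patterns in Bernoulli and Primitive Markovian Databases

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Lhote, Rioult and Soulet estimated the average number of frequent patterns in a random database with $m$ items and $n$ transactions, where $\log m\sim c\log n$. For a fixed frequency threshold, this number is exponential in $m$ and polynomial in $n$. For a proportional threshold, it is bounded by a polynomial in $m$ alone. We give short and complete proofs of both theorems, with their constants, for Bernoulli databases and for Markovian databases of any order whose chain is primitive (irreducible and aperiodic). The proofs rest on counting the groups of $h$ transactions that contain a pattern. We also prove their theorem that, in the Bernoulli model and above a logarithmic threshold, the average numbers of closed and frequent patterns are equivalent.*

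## 1 Introduction

A binary database is a list of *transactions*, each of them a set of *items*. A set of items, or *pattern*, is *frequent* when enough transactions contain it. Algorithms such as A-Priori [2] list all the frequent patterns, so their cost depends on how many there are. With $m$ items, this number can be as small as $1$ or as large as $2^m$, which makes its average value a natural question.

Agrawal et al. [1] observed that long frequent patterns are scarce in a random database. Lhote, Rioult and Soulet [8] stated the theorems considered here, in a paper that prints no proofs. They treat the Bernoulli model in [7]. The closest later work is that of Lhote [6], who studies transactions emitted by a general source and verifies his conditions for the class of dynamical sources. For closed patterns in the Bernoulli model, Emilion and Lévy [5] give exact formulas, and Bodini [3] gives the asymptotics for a fixed threshold, a case that we do not consider.

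As we recall them, the arguments of [6, 7] write a binomial tail as an incomplete beta integral and then estimate that integral. Correlated items are handled by transfer operators, and a fixed threshold $\gamma$ requires comparing the dominant eigenvalues attached to $\gamma$ and $\gamma+1$. We have not been able to check this description against the full texts, and no proof below relies on them.

In this article, we simplify the analysis in two places.

- **One inequality serves for both thresholds.** We apply Markov's inequality to the number of groups of $h$ transactions containing a pattern. For a fixed threshold we take $h=\gamma$. For a proportional threshold we take $h=\lceil\sqrt n\rceil$, and the binomial theorem then removes all the long patterns at once, with the exact Bernoulli exponent. No integral, Stirling formula or entropy estimate is needed.
- **One eigenvalue is enough.** For a fixed threshold, the error is negligible because short patterns are few and long patterns are improbable. No comparison between $\gamma$ and $\gamma+1$ at the level of eigenvalues is needed.

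The individual tools are known. The inequality is the binomial moment bound used by Schmidt, Siegel and Srinivasan [10] and by Linial and Luria [9]. The two properties of the models that we use, (D) and (S) below, are versions of conditions that we remember from [6]. Counting the subsets of an intersection of transactions also underlies the sampling method of [4]. The only results we import are the Perron–Frobenius theorem and the weak law of large numbers, together with the central limit theorem for one boundary case.

## 2 Database models

### 2.1 Definitions and a counting inequality

The items are $1,\dots,m$. The transactions $t_1,\dots,t_n$ are independent random sets of items with a common law. The *support* of a pattern $A\subseteq\{1,\dots,m\}$ is the set of indices $i$ such that $A\subseteq t_i$, and its size is written $N_A$. The empty pattern is included in all counts.

**Definition 1 (frequent and closed patterns).** *Let $1\le\gamma\le n$. A pattern $A$ is $\gamma$-frequent if $N_A\ge\gamma$. It is $\gamma$-closed if, in addition, no item outside $A$ belongs to all the transactions of its support.*

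The average numbers of such patterns are $F_{m,n,\gamma}$ and $C_{m,n,\gamma}$. Put $\pi_A=\Pr(A\subseteq t_1)$. Then $N_A$ is binomial with parameters $n$ and $\pi_A$, and
$$F_{m,n,\gamma}=\sum_A\Pr(N_A\ge\gamma).$$

Let $h$ be an integer with $1\le h\le\gamma$. The number of groups of $h$ transactions that all contain $A$ is $\binom{N_A}{h}$, and its mean is $\binom nh\pi_A^h$. When $A$ is frequent, this number is at least $\binom\gamma h=\gamma(\gamma-1)\cdots(\gamma-h+1)/h!$, whether or not $\gamma$ is an integer. Markov's inequality gives
$$\Pr(N_A\ge\gamma)\le\frac{\binom nh}{\binom\gamma h}\,\pi_A^h. \tag{1}$$

### 2.2 Hypotheses

**On the sizes.** As in [8], $m$ and $n$ tend to infinity with
$$(\mathcal H_1)\qquad \log m\sim c\log n,\quad c>0.$$
In particular, $\log m=o(\sqrt n)$ and $\log n=o(\sqrt m)$.

**On the threshold.** A *fixed* threshold is a constant integer $\gamma\ge1$. A *proportional* threshold is $\gamma=rn$, with $r\in\,]0,1[$ constant.

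We now check that both models have the following two properties.

**(D)** There are constants $K\ge1$ and $q\in\,]0,1[$ such that $\pi_A\le Kq^{|A|}$ for all $m$ and all $A$.

**(S)** For each fixed integer $\gamma\ge1$, there are constants $c_0>0$ and $\theta>1$ such that
$$S_m:=\sum_A\pi_A^\gamma\sim c_0\theta^m .$$

### 2.3 Bernoulli model

**Model 1.** *Every item is put in every transaction independently, with a constant probability $p\in\,]0,1[$.*

Here $\pi_A=p^{|A|}$ and $S_m=(1+p^\gamma)^m$. So (D) holds with $K=1$ and $q=p$, and (S) holds with $c_0=1$ and $\theta=1+p^\gamma$.

### 2.4 Markovian model

We identify a transaction with its indicator word $\chi_1\cdots\chi_m$.

**Model 2.** *Fix an order $k\ge1$. The word $\chi_1\cdots\chi_k$ has an arbitrary fixed law $(f_w)_{w\in\{0,1\}^k}$. Given the past, each later letter equals $x$ with probability $p_{w\to x}$, where $w$ is the word formed by the $k$ preceding letters.*

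The windows $X_j=\chi_{j-k+1}\cdots\chi_j$, for $j\ge k$, form a Markov chain on $\{0,1\}^k$. We assume throughout that its transition matrix $P$ is *primitive*: some power $P^d$ has a smallest entry $\eta>0$. This is equivalent to the chain being irreducible and aperiodic. It holds with $d=k$ when all the $p_{w\to x}$ are positive.

Such an assumption is only implicit in [8], whose first theorem mentions a strictly positive matrix, but it cannot be omitted. A reducible chain can always emit $111\cdots$, and an irreducible periodic chain can always emit $1010\cdots$. These give $2^m$ and $2^{\lceil m/2\rceil}$ frequent patterns for every $n$ and $\gamma$, so Theorems 1 and 2 both fail for them.

We use the following form of the Perron–Frobenius theorem [11, Chapter 1]. *A primitive nonnegative matrix $M$ has a dominant eigenvalue $\theta>0$, with a strictly positive right eigenvector $v$ and a strictly positive left eigenvector $y$. If these are normalized by $yv=1$, then $\theta^{-j}M^j\to vy$ as $j\to\infty$.*

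**Lemma 1.** *A primitive Markovian model satisfies* (D) *and* (S).

*Proof of* (D). Put $\ell=k+d$. List $A$ in increasing order and keep its elements of ranks $\ell,2\ell,\dots$. If $b$ is a kept item, then $b-d\ge k$, and all earlier kept items are at most $b-d$. Given $\chi_1,\dots,\chi_{b-d}$, the window $X_b$ ends in $0$ with probability at least $\eta$. So each kept item is present with probability at most $1-\eta$, given the earlier ones, and
$$\pi_A\le(1-\eta)^{\lfloor|A|/\ell\rfloor}.$$
We take $K=(1-\eta)^{-1}$ and $q=(1-\eta)^{1/\ell}$.

*Proof of* (S). Since $\pi_A^\gamma=\Pr(A\subseteq t_1\cap\dots\cap t_\gamma)$, summing over $A$ gives
$$S_m=\mathbb E\,2^{|t_1\cap\dots\cap t_\gamma|}.$$
Read these $\gamma$ transactions in parallel. Their windows form a Markov chain on tuples $\mathbf w=(w_1,\dots,w_\gamma)$, with matrix $Q(\mathbf w,\mathbf w')=\prod_iP(w_i,w_i')$.

Each common item contributes a factor $2$. Accordingly, let $D$ be the diagonal matrix whose entry at $\mathbf w$ is $2$ if all the $w_i$ end in $1$, and $1$ otherwise, and put $M=QD$. For the first $k$ items, let $u$ be the row vector $u(\mathbf w)=2^{z(\mathbf w)}\prod_if_{w_i}$, where $z(\mathbf w)$ counts the positions at which all the $w_i$ carry a $1$. Summing over the paths of the chain, we get
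$$S_m=u\,M^{m-k}\,\mathbf 1 .$$

The matrix $Q^d$ is stochastic and strictly positive, and $M^d\ge Q^dD$ entrywise. Hence $M^d$ is strictly positive and all its row sums exceed $1$. The Perron–Frobenius theorem gives $S_m\sim c_0\theta^m$, with
$$c_0=\theta^{-k}(uv)(y\mathbf 1)>0. \tag{2}$$
Finally, reading $M^dv=\theta^dv$ at a smallest coordinate of $v$ shows that $\theta^d>1$. ∎

## 3 Results and proofs

We take the three theorems in the order of [8].

**Theorem 1 (Fixed threshold).** *Assume $(\mathcal H_1)$ and let $\gamma$ be fixed. In a Bernoulli or primitive Markovian database,*
$$F_{m,n,\gamma}\sim c_0\,\frac{n^\gamma}{\gamma!}\,\theta^m,\qquad\theta>1.$$
*For Model 1, the constants are $c_0=1$ and $\theta=1+p^\gamma$. For Model 2, $\theta$ is the dominant eigenvalue of $M$, and hence of the strictly positive matrix $\theta^{1-d}M^d$, while $c_0$ is given by* (2).

*Proof.* Inequality (1) with $h=\gamma$ bounds $\Pr(N_A\ge\gamma)$ from above, and $\Pr(N_A=\gamma)$ bounds it from below. Since $(1-\pi_A)^{n-\gamma}\ge1-n\pi_A$, we have
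$$\binom n\gamma\pi_A^\gamma\,(1-n\pi_A)\le\Pr(N_A\ge\gamma)\le\binom n\gamma\pi_A^\gamma .$$
At most $(m+1)^{\sqrt m}$ patterns satisfy $|A|\le\sqrt m$. By (D), all the others satisfy $\pi_A\le Kq^{\sqrt m}$. Summing over $A$ therefore gives
$$0\le S_m-\frac{F_{m,n,\gamma}}{\binom n\gamma}\le n\sum_A\pi_A^{\gamma+1}\le n(m+1)^{\sqrt m}+nKq^{\sqrt m}\,S_m .$$
As $\log n=o(\sqrt m)$, the first term on the right is $e^{o(m)}$ and the second is $o(S_m)$. By (S), $S_m$ grows exponentially, so the first is $o(S_m)$ too. Thus $F_{m,n,\gamma}\sim\binom n\gamma S_m\sim c_0\theta^m n^\gamma/\gamma!$. ∎

For a fixed threshold, the union bound over groups of $\gamma$ transactions is thus asymptotically exact. For a proportional threshold, we use much smaller groups.

**Theorem 2 (Proportional threshold).** *Assume $(\mathcal H_1)$ and let $\gamma=rn$, with $r\in\,]0,1[$ constant. In a Bernoulli or primitive Markovian database, put $s=\lfloor\log(r/K)/\log q\rfloor$, with $K$ and $q$ as in* (D). *Then*
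$$F_{m,n,\gamma}\le(1+o(1))\,\frac{m^s}{s!},$$
*so that $F_{m,n,\gamma}\le c_1m^s$ for a constant $c_1$. For Model 1, $s=\lfloor\log r/\log p\rfloor$, and if $r$ is not a power of $p$, then*
$$F_{m,n,\gamma}\sim\frac{m^s}{s!}.$$

*Proof.* The integer $s\ge0$ satisfies $Kq^{s+1}<r\le Kq^s$. Choose $\rho\in\,]q,1[$ so close to $1$ that $Kq^{s+1}/r<\rho^{s+1}$, and let $h=\lceil\sqrt n\rceil$. Since $n/(rn-h)\to1/r$, for large $n$ we have $h<rn$ and
$$\frac{n}{rn-h}\,Kq^{j}\le\rho^{j}$$
for $j=s+1$. As $q<\rho$, this inequality then holds for every $j>s$. By (1) and (D), every pattern with $|A|>s$ satisfies
$$\Pr(N_A\ge rn)\le\Big(\frac{n\,\pi_A}{rn-h}\Big)^h\le\rho^{h|A|}.$$
The binomial theorem now gives
$$\sum_{|A|>s}\Pr(N_A\ge rn)\le(1+\rho^h)^m-1\le e^{m\rho^h}-1\longrightarrow0, \tag{3}$$
because $\log m=o(\sqrt n)$. The remaining patterns number $\sum_{j\le s}\binom mj\sim m^s/s!$, which proves the upper bound.

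In Model 1, $K=1$ and $q=p$. If $r$ is not a power of $p$, then $p^s>r$. The $\binom ms$ patterns of length $s$ are all frequent with the same probability $\Pr(\mathrm{Bin}(n,p^s)\ge rn)$, which tends to $1$ by the weak law of large numbers. This gives the matching lower bound. ∎

The size $h$ requires no optimization. It only has to be negligible compared with $n$ and to dominate $\log m$.

The proof also settles the excluded Bernoulli case $r=p^s$, in which $s\ge1$. By (3), the patterns of length other than $s$ contribute $O(m^{s-1})$. By the central limit theorem, $\Pr(\mathrm{Bin}(n,r)\ge rn)\to1/2$. Hence
$$F_{m,n,\gamma}\sim\frac{m^s}{2\,s!}\qquad\text{when } r=p^s. \tag{4}$$

It remains to count the closed patterns.

**Theorem 3 (Closed patterns).** *In a Bernoulli database, for all $1\le\gamma\le n$,*
$$(1-mp^\gamma)\,F_{m,n,\gamma}\le C_{m,n,\gamma}\le F_{m,n,\gamma}.$$
*In particular, if $\epsilon>0$ is fixed and $\gamma>(1+\epsilon)\log m/|\log p|$, then $C_{m,n,\gamma}\sim F_{m,n,\gamma}$.*

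*Proof.* The upper bound follows from the definition. For the lower bound, fix $A$ and reveal, in every transaction, only the items of $A$. This determines the support of $A$. Suppose that $N_A\ge\gamma$. The other items are independent of what has been revealed, so each of them belongs to all the transactions of the support with probability $p^{N_A}\le p^\gamma$. A union bound over these items gives
$$\Pr(A\text{ is }\gamma\text{-closed})\ge(1-mp^\gamma)\Pr(N_A\ge\gamma),$$
and we sum over $A$. Under the last hypothesis, $mp^\gamma<m^{-\epsilon}\to0$. ∎

**Corollary 1.** *In a Bernoulli database, assume $(\mathcal H_1)$, let $\gamma=rn$ be a proportional threshold and put $s=\lfloor\log r/\log p\rfloor$. Then $C_{m,n,\gamma}\sim m^s/s!$ if $r$ is not a power of $p$, and $C_{m,n,\gamma}\sim m^s/(2\,s!)$ if it is.*

*Proof.* Since $\log m=o(n)$, Theorem 3 applies. We conclude with Theorem 2 and (4). ∎

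The corollary in [8] does not repeat the condition that $r$ is not a power of $p$. The factor $1/2$ shows that this condition is needed there too.

## 4 Conclusion

We have proved the three theorems of [8]: the two on frequent patterns for Bernoulli and primitive Markovian databases, and the one on closed patterns for Bernoulli databases. The exponential and the polynomial behaviours both come from inequality (1), with groups of $\gamma$ transactions in one case and of about $\sqrt n$ transactions in the other.

The model enters the first two proofs only lightly. For any law of independent, identically distributed transactions, (D) alone gives the upper bound of Theorem 2, and (D) with (S) gives the equivalent of Theorem 1. Extending these results to another model therefore only requires checking these two properties.
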